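# A General Formula for Multiterminal Source Coding with Any Number of Bounded Average Distortion Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-length multiterminal source coding with decoder side information is studied for correlated general sources on standard Borel alphabets. The general formula of Yang and Qiu covers maximum distortion criteria and at most one average criterion. We extend it to any finite number $K_n$ of uniformly bounded average criteria, where $K_n$ may grow arbitrarily fast with the block length $n$. The rate inequalities acquire a term depending on $\ln K_n$, which cannot be removed in general but has no effect when $\ln(1+\ln K_n)=o(n)$. Deterministic encoders also require a condition at the atoms of the sources. When $K_n\ge2$ and $\ln(1+\ln K_n)=o(n)$, we determine exactly the sources for which this condition can always be omitted. Like its predecessor, the formula is not single-letter.

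## I. Introduction

In multiterminal source coding, $M$ correlated sources are compressed by separate encoders and reproduced by one decoder, which also observes side information. The Slepian–Wolf [1] and Wyner–Ziv [2] theorems settle two special cases for memoryless sources, and their versions for general sources are given in [3], [4]. Beyond such cases, the standard tool is the Berger–Tung inner bound [5].

Yang and Qiu [6] obtained a formula for the whole region, for general sources on finite alphabets under maximum distortion criteria. They later added one bounded average criterion [7]. They also pointed out that their covering lemma is limited to one, because its encoder selects a codeword by minimizing a single number [7, Remark 1]. Muramatsu gave another formula for maximum criteria [8] and extended it to several decoders [9]. The one-shot bounds of Yassaee, Aref and Gohari [10] and of Li and Anantharam [11] treat two encoders and control one excess-distortion event.

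Several average criteria raise a further difficulty. Random coding supplies a good code for each criterion, but perhaps a different code each time. Time sharing is not available for general sources and nonadditive distortions. The set of achievable distortions need not even be convex (Remark 2), so it cannot be recovered from weighted sums of the criteria.

We determine the region for a fixed number of encoders and any finite number $K_n$ of uniformly bounded average criteria (Theorem 1). This includes the settings of [6] and [7]. The formula has two new ingredients, and we show that both are needed. Theorem 2 identifies when the condition at the atoms can be dropped, provided that $K_n\ge 2$ and $\ln(1+\ln K_n)=o(n)$. Theorem 3 gives two settings in which the rate inequalities are exact for each individual test channel. In one of them the new rate term is active.

The proofs draw on several earlier ideas. Selecting symbols by shared random thresholds and then hashing them follows Braverman and Rao [12], and is close to [11]. Our encoder is a variant of the likelihood encoder [13]. The use of about $\ln K$ random samples to satisfy $K$ tests goes back to Ahlswede [14] and Newman [15]. Randomization on the atomless part of a source is removed by the theorem of Dvoretzky, Wald and Wolfowitz [16]. For a single general source, Matsumoto [17] studied a total variation constraint on the reproduction, which is an instance of a very large family of criteria.

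Section II states the problem. Section III presents and discusses the results, and Section IV contains the proofs.

## II. Notations and Definitions

Logarithms are natural. The number $M\ge1$ is fixed, and $\mathcal I_M=\{1,\dots,M\}$. For $A\subseteq\mathcal I_M$ we write $A^c=\mathcal I_M\setminus A$ and $x_A=(x_m)_{m\in A}$. For rates, $R_A$ denotes the sum $\sum_{m\in A}R_m$. As in [18],

$$\text{p-}\limsup_{n\to\infty}U_n=\inf\{\alpha:\Pr\{U_n>\alpha\}\to0\}.$$

For every $n$, the sources $X^n=(X_1^n,\dots,X_M^n)$ and the side information $S^n$ have an arbitrary joint law on standard Borel spaces, which may depend on $n$. For any random variable $U$, the symbol $P_U(u)$ denotes the point mass $\Pr\{U=u\}$. It vanishes identically if $U$ has no atoms. All maps are assumed measurable.

A *code* consists of $M$ encoders and a decoder. Encoder $m$ observes $X_m^n$ and sends an index in $\{1,\dots,L_{m,n}\}$. The decoder is a deterministic function of the indices and $S^n$, with output $Y_n$ in a measurable space $\mathcal Y_n$. Encoders are either *deterministic*, as in [6], or *randomized*. Randomized encoders use private randomness, independent across encoders and independent of the sources. There is no shared randomness.

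A *family of criteria* consists, for each $n$, of functions and levels

$$d_n^{(k)}(x,s,y)\in[0,1],\qquad D_n^{(k)}\in\mathbb R,\qquad 1\le k\le K_n<\infty .$$

Any uniformly bounded distortion measures can be scaled to this range. Put

$$\Lambda_n=1+\ln K_n .$$

A tuple $R\in[0,\infty)^M$ is *achievable*, with deterministic or with randomized encoders, if a sequence of such codes satisfies

$$\limsup_{n\to\infty}\frac1n\ln L_{m,n}\le R_m\quad(m\in\mathcal I_M),\qquad 
\limsup_{n\to\infty}\max_k\left(E\,d_n^{(k)}(X^n,S^n,Y_n)-D_n^{(k)}\right)\le0 .$$

For deterministic encoders, constant $K_n$ and constant levels, this is $fa$-achievability in the sense of [6].

An *auxiliary source* $\mathbf Z$ is a sequence of tuples $Z_n=(Z_{1,n},\dots,Z_{M,n})$ on finite alphabets, generated by test channels $W_{m,n}$ according to

$$P_{Z_n|X^nS^n}(z|x,s)=\prod_{m=1}^M W_{m,n}(z_m|x_m).\tag{1}$$

For nonempty $A$, let

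$$q_{A,n}(z|s)=P_{Z_{A,n}|Z_{A^c,n}S^n}(z_A|z_{A^c},s).$$

We choose a version that is a probability mass function in $z_A$ for every $(z_{A^c},s)$. When $V_n$ is $(S^n,Z_{A^c,n})$ or $(S^n,X^n_{A^c})$, the spectral conditional sup-mutual information rate is, by (1),

$$\overline I(\mathbf X_A;\mathbf Z_A|\mathbf V)=\text{p-}\limsup_{n\to\infty}\frac1n\ln\frac{\prod_{m\in A}W_{m,n}(Z_{m,n}|X_m^n)}{P_{Z_{A,n}|V_n}(Z_{A,n}|V_n)} .$$

We also use $\overline H(\mathbf Z)=\text{p-}\limsup_n\frac1n\ln(1/P_{Z_n}(Z_n))$.

Finally, we define a test channel with a floor, and the corresponding information density:

$$v_{m,n}(x,z)=\max\Big\{W_{m,n}(z|x),\ \min\{1,\Lambda_nP_{Z_{m,n}}(z)\}\Big\},\tag{2}$$

$$\jmath_{A,n}=\ln\frac{\prod_{m\in A}v_{m,n}(X_m^n,Z_{m,n})}{q_{A,n}(Z_n|S^n)} .\tag{3}$$

The set of inputs $x$ at which $W_{m,n}(\cdot|x)$ is not a point mass is denoted by $\mathcal N_{m,n}$.

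## III. Main Results

**Theorem 1.** Let the sources and a family of criteria be given, with no restriction on the growth of $K_n$.

(a) A tuple $R$ is achievable with randomized encoders if and only if there are an auxiliary source $\mathbf Z$ and maps $h_n$ into $\mathcal Y_n$ such that

$$\limsup_{n\to\infty}\max_k\left(E\,d_n^{(k)}\big(X^n,S^n,h_n(S^n,Z_n)\big)-D_n^{(k)}\right)\le0\tag{4}$$

and

$$R_A\ge\text{p-}\limsup_{n\to\infty}\frac1n\jmath_{A,n}\qquad\text{for every nonempty }A\subseteq\mathcal I_M .\tag{5}$$

(b) It is achievable with deterministic encoders if and only if $\mathbf Z$ and $h_n$ can be chosen to satisfy, in addition,

$$\Lambda_n\,P_{X_m^n}(X_m^n)\,1\{X_m^n\in\mathcal N_{m,n}\}\to0\quad\text{in probability, for every }m.\tag{6}$$

*Remark 1.* Roughly speaking, the floor in (2) keeps enough codewords that no randomly selected one carries probability above $1/\Lambda_n$. Condition (6) confines randomization, outside a negligible event, to source outputs whose mass is much less than $1/\Lambda_n$. If $K_n=1$, condition (6) is unnecessary, since the private randomness can be fixed at a value that does at least as well as the average.

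*Remark 2.* The achievable levels need not form a convex set. Take $M=2$, no side information and $R_1=R_2=\ln2$. Let $X_m^n=(a_m,b_m)$, where the four words are independent and uniform on $\{0,1\}^n$. The decoder guesses all four. Let the first criterion indicate an error in $(a_1,a_2)$ and the second an error in $(b_1,b_2)$. The levels $(0,1)$ and $(1,0)$ are achievable.

For any code, let $\alpha_m$ and $\beta_m$ be the best probabilities of guessing $a_m$ and $b_m$ from index $m$. Then $\alpha_m+\beta_m-1\le L_{m,n}4^{-n}\to0$. By independence, the two success probabilities are at most $\alpha_1\alpha_2$ and $\beta_1\beta_2$, so their product is at most $1/16+o(1)$. Hence $(1/2,1/2)$ is not achievable, even with randomized encoders.

The floor has no effect unless the number of criteria is very large.

**Corollary 1.** If $\ln\Lambda_n=o(n)$, and in particular if $K_n$ is constant, then (5) is equivalent to

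$$R_A\ge\overline I(\mathbf X_A;\mathbf Z_A|\mathbf S,\mathbf Z_{A^c})\qquad\text{for every nonempty }A\subseteq\mathcal I_M.\tag{7}$$

Thus (4), (6) and (7) determine the $fa$-region for any fixed number of uniformly bounded distortion measures.

*Proof.* The ratio $P_{Z_{m,n}}(Z_{m,n})/W_{m,n}(Z_{m,n}|X_m^n)$ has mean at most one, so it exceeds $e^{n\gamma}$ with probability at most $e^{-n\gamma}$. Since

$$W_{m,n}\le v_{m,n}\le\max\{W_{m,n},\Lambda_nP_{Z_{m,n}}\},$$

it follows that $\frac1n\ln(v_{m,n}/W_{m,n})\to0$ in probability. ∎

Maximum distortion criteria are a special case, and they need not be bounded.

**Corollary 2.** Let $\rho_n^{(1)},\dots,\rho_n^{(K)}$ be arbitrary nonnegative distortion measures, and let $0\le\epsilon<1$. There are deterministic codes of rates at most $R$ with

$$\limsup_{n\to\infty}\Pr\{\rho_n^{(k)}(X^n,S^n,Y_n)>D_k+\gamma\text{ for some }k\}\le\epsilon\quad\text{for all }\gamma>0\tag{8}$$

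if and only if some $\mathbf Z$ and $h_n$ satisfy (7), and satisfy (8) with $Y_n=h_n(S^n,Z_n)$.

*Proof.* Property (8) holds if and only if the same bound holds with $\gamma$ replaced by some sequence $\gamma_n\downarrow0$. Apply Theorem 1, Corollary 1 and Remark 1 to the indicator of the resulting event, with level $\epsilon$. ∎

The case $\epsilon=0$ is the problem solved in [6]. To compare the formulas, suppress $n$ and the arguments, and write

$$\ln\frac{\prod_{m\in A}W_m}{q_A}=\sum_{m\in A}\ln\frac{W_m}{P_{Z_m}}-\ln\frac{P_{Z_A}}{\prod_{m\in A}P_{Z_m}}-\ln\frac{q_A}{P_{Z_A}} .$$

The rate condition of [6, Theorem 1] bounds each term separately by its limit superior or inferior in probability. It therefore implies (7). So does the condition of [8], which separates $-\ln q_A$ from the terms $\ln W_m$.

For a given $\mathbf Z$, both implications can be strict. Let $M=1$, let $X^n=S^n$ be an equal mixture of the zero word and a uniform binary word, and let $Z_n$ consist of $X^n$ and an independent copy of it. The conditions of [6] and [8] require $R\ge\ln2$, whereas (7) requires only $R\ge0$. The unions over $\mathbf Z$ are of course the same. For two encoders and one error event, keeping these terms together is already a feature of [11].

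We next ask for which sources (6) is a real restriction. The answer depends only on the atoms of the joint law. Thus an encoder whose own source is constant can be served by randomness observed elsewhere.

**Theorem 2.** Suppose that $K_n\ge2$ and $\ln\Lambda_n=o(n)$. The following are equivalent.

(i) For all reproduction alphabets and all families of $K_n$ criteria, deterministic and randomized encoders achieve the same rates. In other words, (6) can always be omitted.

(ii) $\Lambda_nP_{X^nS^n}(X^n,S^n)\to0$ in probability.

For a fixed number $K\ge2$ of criteria, (ii) says that the largest atom of $(X^n,S^n)$ has mass tending to zero.

Doubly exponential families also occur naturally. Suppose that the law of $Y_n$ on a finite alphabet must be within total variation distance $\theta$ of a law $Q$. This amounts to the $2^{|\mathcal Y_n|}$ criteria $1\{y\in C\}$ with levels $Q(C)+\theta$.

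To describe the effect of such families, fix an auxiliary source $\mathbf Z$ and use its alphabet for reproduction. We say that $R$ *matches* $\mathbf Z$ if, for every choice of $K_n$ criteria, $R$ is achievable with randomized encoders at the levels $D_n^{(k)}=E\,d_n^{(k)}(X^n,S^n,Z_n)$. By Theorem 1, condition (5) is sufficient.

**Corollary 3.** Let the sources and test channels be stationary and memoryless on finite alphabets, and let $\frac1n\ln\Lambda_n\to\kappa\in[0,\infty]$. Then $R$ matches $\mathbf Z$ if, for every nonempty $A$,

$$R_A\ge H(Z_A|S,Z_{A^c})-\sum_{m\in A}\min\big\{H(Z_m|X_m),\,(H(Z_m)-\kappa)^+\big\}.\tag{9}$$

Deterministic encoders suffice if $\kappa<\min_mH(X_m)$.

This follows by applying the law of large numbers to (2), (3) and (6). For $\kappa\le\min_mI(X_m;Z_m)$, the inequalities (9) are those of Berger and Tung. For $\kappa\ge\max_mH(Z_m)$, they are the Slepian–Wolf inequalities for $Z_1,\dots,Z_M$.

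The next theorem gives converses for a prescribed test channel.

**Theorem 3.** Let $\mathbf Z$ be an auxiliary source.

(a) If $R$ matches $\mathbf Z$, then $R_A\ge\overline I(\mathbf X_A;\mathbf Z_A|\mathbf S,\mathbf X_{A^c})$ for every nonempty $A$. Consequently, if $\ln\Lambda_n=o(n)$ and $X_1^n,\dots,X_M^n$ are conditionally independent given $S^n$, then $R$ matches $\mathbf Z$ if and only if (5) holds.

(b) Let $M=1$ with no side information. Suppose that the alphabet of $Z_n$ has at most $e^{bn}$ elements for a constant $b$, and that $\frac1n\ln\Lambda_n\to\kappa\in[0,\infty]$. Then $R$ matches $\mathbf Z$ if and only if (5) holds, that is,

$$R\ge\max\big\{\overline I(\mathbf X;\mathbf Z),\ \min\{\kappa,\overline H(\mathbf Z)\}\big\}.\tag{10}$$

In particular, Theorem 1(a) becomes false if the floor is deleted from (2).

The results have limits. As in [6], the converse of Theorem 1 takes the transmitted indices as the auxiliary source, so it gives neither a single-letter expression nor an algorithm for the region. Exactness for each test channel is claimed only in the cases of Theorem 3. Unbounded average criteria are not covered.

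## IV. Proofs of Theorems

We use three known facts. The first two are forms of the inequalities of Bernstein and Hoeffding [19, Ch. 2].

**(B)** If finitely many independent variables $T_i\in[0,a]$ have total mean $\mu\le1$, then for $0<\delta\le1$,
$$\Pr\Big\{\sum_iT_i>\mu+\delta\Big\}\le e^{-\delta^2/(3a)}.$$

**(H)** If at most countably many independent variables $T_i\in[0,p_i]$ have total mean $\mu$, with $p_i\le\tau$ and $\sum_ip_i\le1$, then
$$\Pr\Big\{\sum_iT_i>\mu+\delta\Big\}\le e^{-2\delta^2/\tau}.$$

**(D)** [16] Let $\nu$ be a finite atomless measure, $V$ a kernel into a finite set, and $c_1,\dots,c_K$ bounded measurable functions. Then there is a measurable map $\phi$ such that, for all $k$,
$$\int c_k(x,\phi(x))\,d\nu=\int\sum_lV(l|x)c_k(x,l)\,d\nu .$$

The following lemmas concern a single block length, so $n$ is omitted and $\Lambda=1+\ln K$. The first takes the place of the covering lemmas of [6], [7].

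**Lemma 1.** Let test channels $W_m$, a map $h$ and $K$ criteria be given. Let $0<\delta\le1/M$, $c=3\delta^{-4}$ and $r_1,\dots,r_M\ge0$. With $r_A=\sum_{m\in A}r_m$, put

$$\epsilon=\Pr\{\jmath_A>r_A\text{ for some nonempty }A\}.$$

There is a code with randomized encoders and $L_m=\lceil c(r_m+\ln c)e^{r_m}\rceil$ such that

$$E\,d^{(k)}(X,S,Y)\le E\,d^{(k)}(X,S,h(S,Z))+\epsilon+6M\delta\quad\text{for all }k.\tag{11}$$

Moreover, encoder $m$ is deterministic outside $\mathcal N_m$.

*Proof.* Put $\lambda=3\delta^{-3}$, so that $c=\lambda/\delta$, and let

$$\pi_m(x,z)=\min\{1,\lambda v_m(x,z)\}.$$

Note that $\pi_m(x,z)\ge W_m(z|x)$.

*Generation of the code.* For every $m$ and every symbol $z$ of the $m$th auxiliary alphabet, draw a threshold $\xi_m(z)$ uniformly from $(0,1)$ and a bin $g_m(z)$ uniformly from $\{1,\dots,L_m\}$. All draws are independent. Define

$$W'_m(z|x)=\frac{W_m(z|x)}{\pi_m(x,z)}\,1\{\xi_m(z)\le\pi_m(x,z)\},$$

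with value zero when $W_m(z|x)=0$. Its mean is $W_m(z|x)$. Further, let

$$N_m(x)=\sum_zW'_m(z|x),\qquad W''_m(z|x)=\frac{W'_m(z|x)}{\max\{1,N_m(x)\}} .$$

*Encoding.* On observing $x$, encoder $m$ selects $z$ with probability $W''_m(z|x)$ and sends $g_m(z)$. With the remaining probability $(1-N_m(x))^+$, it fails and sends the index 1. If $W_m(\cdot|x)$ is a point mass, then $W''_m(\cdot|x)=W_m(\cdot|x)$. This proves the last assertion of the lemma.

*Decoding.* Given $s$, call a tuple $z$ *admissible* if

$$\prod_{m\in A}\xi_m(z_m)\le\lambda^{|A|}e^{r_A}q_A(z|s)\quad\text{for all nonempty }A,\tag{12}$$

$$\xi_m(z_m)\ge\delta\,q_{\{m\}}(z|s)\quad\text{for all }m.\tag{13}$$

If exactly one admissible tuple $z$ lies in the received bins, the decoder outputs $h(s,z)$. Otherwise it outputs a fixed symbol.

*Probability of error.* For fixed $(\xi,g)$, let $P_e$ be the probability that an encoder fails or that the selected tuple is not recovered. We bound its mean over $(\xi,g)$.

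For each $x$, the variable $N_m(x)$ has mean one. Only terms with $\pi_m<1$ are random, and these have $\pi_m\ge\lambda W_m$. Hence

$$\operatorname{Var}N_m(x)=\sum_{z:\,W_m(z|x)>0}W_m(z|x)^2\,\frac{1-\pi_m(x,z)}{\pi_m(x,z)}\le\frac1\lambda .$$

Each encoder therefore fails with mean probability at most $\lambda^{-1/2}\le\delta$.

Next let $\mathcal E$ be any event determined by $(X,S,z,\xi,g)$. Since $W''_m\le W'_m$, the mean probability that all encoders succeed and $\mathcal E$ occurs for the selected tuple is at most

$$E\sum_z1_{\mathcal E}\prod_mW'_m(z_m|X_m)=P^*(\mathcal E).$$

Here $P^*$ is the following probability law. The triple $(X,S,Z)$ is distributed as in (1). Given this triple, each $\xi_m(Z_m)$ is uniform on $(0,\pi_m(X_m,Z_m))$. All other thresholds and all bins keep their original laws, and all these variables are conditionally independent. Three events must be bounded under $P^*$.

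1) *The tuple $Z$ violates (12).* We have $\xi_m(Z_m)\le\lambda v_m(X_m,Z_m)$. By (3), a violation requires $\jmath_A>r_A$ for some $A$, so its probability is at most $\epsilon$.

2) *The tuple $Z$ violates (13).* For a given $m$, the probability is at most

$$\delta\,E\,\frac{q_{\{m\}}(Z|S)}{\pi_m(X_m,Z_m)}\le\delta\,E\,\frac{q_{\{m\}}(Z|S)}{W_m(Z_m|X_m)}\le\delta .$$

For the last step, condition on $X$, $S$ and the other components of $Z$. Then $Z_m$ has law $W_m(\cdot|X_m)$ by (1), and $q_{\{m\}}$ sums to one over $z_m$. The total over $m$ is at most $M\delta$.

3) *Another admissible tuple lies in the same bins.* Condition on $(X,S,Z)$, and fix a tuple $z'$ that differs from $Z$ exactly on the nonempty set $A$. The variables $u_m=\xi_m(z'_m)$, $m\in A$, are independent and uniform on $(0,1)$. Admissibility of $z'$ requires

$$\delta\,q_{\{m\}}(z'|S)\le u_m\le\lambda e^{r_m}q_{\{m\}}(z'|S)\quad(m\in A),\qquad\prod_{m\in A}u_m\le t,$$

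where $t=\lambda^{|A|}e^{r_A}q_A(z'|S)$. If one of these $q_{\{m\}}(z'|S)$ vanishes, the event has probability zero. Otherwise, bound the indicator of the product constraint by $t/\prod_{m\in A}u_m$ and integrate over the displayed intervals. The probability of admissibility is then at most

$$t\prod_{m\in A}\ln\frac{\lambda e^{r_m}}{\delta}=q_A(z'|S)\prod_{m\in A}\lambda e^{r_m}(r_m+\ln c).$$

Independently, the bins agree with probability $\prod_{m\in A}L_m^{-1}$. By the choice of $L_m$, the two events occur together with probability at most $\delta^{|A|}q_A(z'|S)$. Summing over $z'_A$ and then over $A$ gives at most $(1+\delta)^M-1\le2M\delta$.

Adding these three bounds and the encoder failures, we obtain

$$E\,P_e\le\epsilon+4M\delta.\tag{14}$$

*Simultaneous control of the criteria.* Let $f_k(x,s,z)=d^{(k)}(x,s,h(s,z))$. For $0\le m\le M$ define

$$F_{k,m}=E_{X,S}\sum_zf_k(X,S,z)\prod_{i\le m}W''_i(z_i|X_i)\prod_{i>m}W_i(z_i|X_i).$$

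Then $F_{k,0}$ is the expectation on the right of (11), and the $k$th distortion of the code is at most $F_{k,M}+P_e$.

Fix $k$ and $m\ge1$, and condition on $\xi_1,\dots,\xi_{m-1}$. The function

$$G(x,s,z_m)=\sum_{(z_i)_{i\ne m}}f_k(x,s,z)\prod_{i<m}W''_i(z_i|x_i)\prod_{i>m}W_i(z_i|x_i)$$

takes values in $[0,1]$. For each symbol $z$ of the $m$th auxiliary alphabet, put

$$T_z=E_{X,S}\big[G(X,S,z)W'_m(z|X_m)\big].$$

Each $T_z$ depends only on $\xi_m(z)$, so these variables are independent. Their total mean is $F_{k,m-1}\le1$, and $F_{k,m}\le\sum_zT_z$.

If $\lambda\Lambda P_{Z_m}(z)\ge1$, then $\pi_m(x,z)=1$ for all $x$, so $T_z$ is constant. If $P_{Z_m}(z)=0$, then $T_z=0$. In the remaining case, the floor in (2) gives $\pi_m(x,z)\ge\lambda\Lambda P_{Z_m}(z)$ for all $x$, and hence

$$0\le T_z\le\frac{E\,W_m(z|X_m)}{\lambda\Lambda P_{Z_m}(z)}=\frac1{\lambda\Lambda}.$$

Applying (B) to these remaining terms yields

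$$\Pr\{F_{k,m}>F_{k,m-1}+\delta\}\le e^{-\delta^2\lambda\Lambda/3}=e^{-\Lambda/\delta}.$$

Let $\mathcal B$ be the union of these events over $k$ and $m$. Since $Ke^{-\Lambda/\delta}\le e^{-1/\delta}\le\delta$, we have $\Pr(\mathcal B)\le M\delta$. For every $(\xi,g)$, the resulting code satisfies

$$\max_k\big(E\,d^{(k)}(X,S,Y)-F_{k,0}\big)\le M\delta+1_{\mathcal B}+P_e .$$

By (14), the right side has mean at most $\epsilon+6M\delta$. Some realization of $(\xi,g)$ therefore satisfies (11). ∎

**Lemma 2.** Let $\delta>0$ and $\tau=\delta^2/\Lambda$. Consider a code with randomized encoders $V_m(l|x)$, and put

$$B_m=\{x:P_{X_m}(x)>\tau\text{ and }V_m(\cdot|x)\text{ is not a point mass}\}.$$

The encoders can be made deterministic, with the same index sets and decoder, so that each distortion increases by at most $M\delta+\sum_m\Pr\{X_m\in B_m\}$.

*Proof.* Replace the encoders one at a time. With all other encoders and the decoder fixed, the $k$th distortion has the form

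$$E\sum_lV_m(l|X_m)\,c_k(X_m,l),\qquad 0\le c_k\le1.$$

Split the alphabet of $X_m$ into three parts.

At each atom of mass above $\tau$, choose any index of positive $V_m$-probability. This increases each distortion by at most $\Pr\{X_m\in B_m\}$.

At each remaining atom $x$, draw an index from $V_m(\cdot|x)$, independently for different atoms. By (H), the probability that this raises some distortion by more than $\delta$ is at most $Ke^{-2\Lambda}<1$. Fix a realization for which this does not happen.

On the complement of the atoms, (D) supplies a deterministic rule that leaves all $K$ contributions unchanged.

Summing the increases over the $M$ encoders proves the lemma. ∎

**Lemma 3.** Let $\delta>0$ and $\tau=\delta^2/\Lambda$. A code with randomized encoders and index sets of sizes $L_m$ can be replaced by a deterministic code with sizes at most $(1+2/\tau)L_m$, so that each distortion increases by at most

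$$(M+1)\delta+\Pr\{P_{XS}(X,S)>\tau\}.$$

*Proof.* Partition the alphabet of each of $S,X_1,\dots,X_M$ into finitely many cells of two kinds. A *heavy* cell is a single atom of mass above $\tau$, and a *light* cell has mass at most $\tau$. This is possible because all but finitely many atoms have total mass at most $\tau$, and an atomless measure can be divided into arbitrarily small pieces. Merge pairs of light cells as long as their union is light. At most one cell then has mass at most $\tau/2$, so each partition has at most $1+2/\tau$ cells.

Let $j=(j_0,j_1,\dots,j_M)$ range over the tuples of cells, with $j_0$ belonging to $S$. For every $j$ and every $m\ge1$ such that $j_m$ is a heavy cell $\{x\}$, draw an index $l_{j,m}$ from $V_m(\cdot|x)$. Make all draws independently.

The new encoder $m$ sends the name of its cell. If the cell is light, it also sends an index drawn from $V_m(\cdot|X_m)$. The decoder determines $j$, uses $l_{j,m}$ in place of each missing index, and applies the old decoder.

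For a given criterion, the new distortion is $\sum_jT_j$, where $T_j$ is the contribution of the cell tuple $j$. As functions of the draws, the $T_j$ are independent, and $0\le T_j\le p_j$, where $p_j$ is the probability of $j$. Their total mean equals the old distortion.

If $p_j>\tau$, then every cell of $j$ is heavy, so $j$ is a single atom of $(X,S)$. Such tuples contribute at most $\Pr\{P_{XS}(X,S)>\tau\}$ in total. Apply (H) to the other tuples. Since $Ke^{-2\Lambda}<1$, the draws can be fixed so that their contribution exceeds its mean by at most $\delta$ for all criteria.

The resulting encoders do not randomize at atoms of mass above $\tau$. Lemma 2, with every $B_m$ empty, completes the proof. ∎

We can now prove the theorems.

**Proof of Theorem 1.**

1) *Direct Part.* By (5), there is a sequence $\gamma_n\downarrow0$ such that

$$\Pr\{\jmath_{A,n}>n(R_A+\gamma_n)\text{ for some nonempty }A\}\to0 .$$

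For $n\ge M$, apply Lemma 1 with $r_m=n(R_m+\gamma_n)$ and $\delta=1/n$. Then

$$\ln L_{m,n}=n(R_m+\gamma_n)+O(\ln n),$$

and the additive term in (11) tends to zero and does not depend on $k$. Together with (4), this gives achievability with randomized encoders.

If (6) also holds, choose $\delta_n\downarrow0$ slowly enough that, for every $m$,

$$\Pr\{X_m^n\in\mathcal N_{m,n},\ \Lambda_nP_{X_m^n}(X_m^n)>\delta_n^2\}\to0 .$$

The encoders just constructed randomize only on $\mathcal N_{m,n}$. Lemma 2 with $\delta=\delta_n$ makes them deterministic at no cost in rate, and it increases all distortions by a common $o(1)$ at most.

2) *Converse Part.* Given codes achieving $R$, let $Z_{m,n}$ be the index sent by encoder $m$, and let $h_n$ be the decoder. Then (1) and (4) hold. Since $v_{m,n}\le1$, we have $\jmath_{A,n}\le-\ln q_{A,n}(Z_n|S^n)$. The variable $Z_{A,n}$ takes at most $\prod_{m\in A}L_{m,n}$ values, so for every $\gamma>0$,

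$$\Pr\Big\{q_{A,n}(Z_n|S^n)<e^{-n\gamma}\prod_{m\in A}L_{m,n}^{-1}\Big\}\le e^{-n\gamma}.$$

This proves (5). If the encoders are deterministic, the sets $\mathcal N_{m,n}$ are empty, so (6) holds too. ∎

**Proof of Theorem 2.**

1) *Direct Part.* Assume (ii). Choose $\delta_n\to0$ with $\delta_n\ge1/n$ and

$$\Pr\{\Lambda_nP_{X^nS^n}(X^n,S^n)>\delta_n^2\}\to0 .$$

Apply Lemma 3 to any sequence of codes with randomized encoders. The distortions increase by at most $o(1)$, uniformly in $k$. Each $\ln L_{m,n}$ increases by at most $\ln(1+2n^2\Lambda_n)=o(n)$. Hence (i) holds.

2) *Converse Part.* Suppose that (ii) fails. Then there is $\eta>0$ such that, for infinitely many $n$, the atoms of $(X^n,S^n)$ of mass above $\eta/\Lambda_n$ have total mass above $\eta$.

For such $n$, put $t_n=\lfloor\log_2K_n\rfloor$. Since $K_n\ge2$, we have $t_n\ge\Lambda_n/3$. Let $B_n$ consist of $t_n$ of these atoms, or of all of them if there are fewer. Its probability $p_n$ is at least $\eta/3$.

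Take $\mathcal Y_n=\{0,1\}$. For each map $\beta:B_n\to\{0,1\}$, impose the criterion

$$d_\beta(x,s,y)=1\{(x,s)\in B_n,\ y=\beta(x,s)\}$$

with level $p_n/2$. There are at most $K_n$ such criteria. All unused criteria and levels, including those for other $n$, are set to zero.

If encoder 1 sends a fair random bit and the decoder outputs it, all levels are met at rate zero. For a deterministic code of any rate, the output is a function of $(x,s)$. Its restriction $\beta$ to $B_n$ gives $E\,d_\beta=p_n$, which exceeds the level by at least $\eta/6$. Hence (i) fails. ∎

**Proof of Theorem 3.** In both parts, the sufficiency of (5) follows from Theorem 1 with $h_n(s,z)=z$.

(a) Suppose that $\overline I(\mathbf X_A;\mathbf Z_A|\mathbf S,\mathbf X_{A^c})>R_A+2\gamma$ for some $A$ and $\gamma>0$. Let $\mathcal E_n$ be the set of $(x,s,z)$ such that

$$\prod_{m\in A}W_{m,n}(z_m|x_m)>e^{n(R_A+2\gamma)}P_{Z_{A,n}|S^nX^n_{A^c}}(z_A|s,x_{A^c}).$$

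Then $\limsup_n\Pr\{(X^n,S^n,Z_n)\in\mathcal E_n\}>0$.

Consider any codes of rates at most $R$. Condition on $S^n$, on $X^n_{A^c}$ and on the indices sent by the encoders in $A^c$. Given the first two, these indices are independent of $X_A^n$. For large $n$, at most $e^{n(R_A+\gamma)}$ decoder outputs remain possible.

For each fixed $z$, the conditional mean of $\prod_{m\in A}W_{m,n}(z_m|X_m^n)$ is the conditional probability in the definition of $\mathcal E_n$. Markov's inequality and a union bound therefore give

$$\Pr\{(X^n,S^n,Y_n)\in\mathcal E_n\}\le e^{n(R_A+\gamma)}e^{-n(R_A+2\gamma)}=e^{-n\gamma}.$$

So the level of the criterion $1-1_{\mathcal E_n}$ is not met, and $R$ does not match $\mathbf Z$.

If the sources are conditionally independent given $S^n$, then

$$P_{Z_{A,n}|S^nX^n_{A^c}}=P_{Z_{A,n}|S^n}=P_{Z_{A,n}|S^nZ_{A^c,n}}$$

almost surely. The necessary condition just proved is then (7), which is equivalent to (5) by Corollary 1.

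(b) In this case (3) reads

$$\jmath_{\{1\},n}=\max\Big\{\ln\frac{W_n(Z_n|X^n)}{P_{Z_n}(Z_n)},\ \min\Big\{\ln\Lambda_n,\ \ln\frac1{P_{Z_n}(Z_n)}\Big\}\Big\},$$

so (5) is (10). Part (a) shows that $R\ge\overline I(\mathbf X;\mathbf Z)$ is necessary.

Suppose that $R+2\gamma<\min\{\kappa,\overline H(\mathbf Z)\}$ for some $\gamma>0$, and put

$$B_n=\{z:P_{Z_n}(z)<e^{-n(R+2\gamma)}\}.$$

Then $\limsup_n\Pr\{Z_n\in B_n\}>0$. For each $C\subseteq B_n$ with $|C|\le e^{n(R+\gamma)}$, consider the criterion

$$d_C(y)=1\{y\notin B_n\text{ or }y\in C\}.$$

The logarithm of the number of these criteria is at most $e^{n(R+\gamma)}\ln(e^{bn}+1)$. This is below $\ln K_n$ for large $n$, because $R+\gamma<\kappa$. The corresponding levels satisfy

$$E\,d_C(Z_n)\le1-\Pr\{Z_n\in B_n\}+e^{-n\gamma}.$$

For large $n$, the decoder of a code of rate at most $R$ has at most $e^{n(R+\gamma)}$ outputs. Taking $C$ to be the set of its outputs in $B_n$ gives $E\,d_C(Y_n)=1$. Some level is thus exceeded by a fixed positive amount for infinitely many $n$, so $R$ does not match $\mathbf Z$. ∎

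## References

[1] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, pp. 471–480, 1973.

[2] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, pp. 1–10, 1976.

[3] S. Miyake and F. Kanaya, "Coding theorems on correlated general sources," *IEICE Trans. Fundamentals*, vol. E78-A, pp. 1063–1070, 1995.

[4] K. Iwata and J. Muramatsu, "An information-spectrum approach to rate-distortion function with side information," *IEICE Trans. Fundamentals*, vol. E85-A, pp. 1387–1395, 2002.

[5] T. Berger, "Multiterminal source coding," in *The Information Theory Approach to Communications*. Springer, 1977, pp. 171–231.

[6] S. Yang and P. Qiu, "An information-spectrum approach to multiterminal rate-distortion theory," arXiv:cs/0605006, 2006.

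[7] S. Yang and P. Qiu, "An enhanced covering lemma for multiterminal source coding," arXiv:cs/0610079, 2006.

[8] J. Muramatsu, "Distributed source coding using constrained-random-number generators," arXiv:2401.13232, 2024.

[9] J. Muramatsu, "Distributed source coding, multiple description coding, and source coding with side information at decoders using constrained-random number generators," arXiv:2410.07939, 2024.

[10] M. H. Yassaee, M. R. Aref, and A. Gohari, "A technique for deriving one-shot achievability results in network information theory," arXiv:1303.0696, 2013.

[11] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," arXiv:1812.03616, 2018.

[12] M. Braverman and A. Rao, "Information equals amortized communication," *IEEE Trans. Inf. Theory*, vol. 60, pp. 6058–6069, 2014.

[13] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, vol. 62, pp. 1836–1849, 2016.

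[14] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 44, pp. 159–175, 1978.

[15] I. Newman, "Private vs. common random bits in communication complexity," *Inf. Process. Lett.*, vol. 39, pp. 67–71, 1991.

[16] A. Dvoretzky, A. Wald, and J. Wolfowitz, "Elimination of randomization in certain statistical decision procedures and zero-sum two-person games," *Ann. Math. Statist.*, vol. 22, pp. 1–21, 1951.

[17] R. Matsumoto, "Introducing the perception-distortion tradeoff into the rate-distortion theory of general information sources," *IEICE Commun. Express*, vol. 7, pp. 427–431, 2018.

[18] T. S. Han, *Information-Spectrum Methods in Information Theory*. Springer, 2003.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
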